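# The Depth–Width Frontier of Cutting-Plane Search under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many feedback rounds a search needs when each round evaluates $b$ designs in parallel. We consider a log-concave prior on $\mathbb R^d$, a convex target of prior mass at least $p$, and noiseless feedback that returns a worst-case separating halfspace for each miss. Up to absolute constants, the required depth is

$$1+\frac{\log(1/p)}{\Gamma_d(b)},\qquad \Gamma_d(b)=1+\frac{\log^2 b}{d+\log b}.$$

The upper bound is deterministic and holds for all parameters. The lower bound holds for every log-concave prior once $\log(1/p)\ge Cd\log(2d)$. It covers randomized policies, provided the halfspaces may depend on the search history. For deterministic policies and Gaussian priors it holds for every $p$.

In these ranges, width saves only a constant factor up to $b=e^{\sqrt d}$. The saving then grows like $\log^2 b/d$, and reaches order $\log b$ only at exponential width. The upper bound rests on a geometric theorem: for every log-concave measure and $s\ge1$, some $\exp(O(s+\sqrt{ds}))$ points meet every convex set of mass at least $e^{-s}$. The points are averages of samples, and the exponent is optimal for the Gaussian measure once $s$ exceeds an absolute constant.

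## 1 Introduction

When evaluations run in parallel, elapsed time is governed by the number of feedback rounds. Anonymous (2027) make this the object of study through the iso-regret frontier, the depth needed at each batch width. They prove the conditional bound

$$N^\star=O\!\left(1+\frac{d_{\rm eff}\log(W/\varepsilon)}{\log(b/\nu_{\rm eff})}\right),\tag{1}$$

where the $\varepsilon$-optimal designs have prior mass at least $p=(\varepsilon/W)^{d_{\rm eff}}$.

Three questions remain.

- The numerator is $\log(1/p)$, but the proof assumes that covering numbers follow the same exponent as prior mass. Can prior mass alone control the depth?
- The overhead $\nu_{\rm eff}$ is exponential in $d_{\rm eff}$, and (1) is silent below it. What does a smaller batch buy?
- Is an exponential overhead necessary?

We answer these questions for cutting-plane search, the standard form of elimination for convex targets. Every failed evaluation reveals a halfspace containing the target, as the gradient of a concave objective does. We assume a log-concave prior, and no Lipschitz, growth or covering condition. Where our lower bound applies (small $p$, or deterministic policies with a Gaussian prior), the frontier has three regimes.

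| Width | Depth, up to absolute constants |
|---|---|
| $1\le b\le e^{\sqrt d}$ | $1+\log(1/p)$ |
| $e^{\sqrt d}\le b\le e^{d}$ | $1+d\log(1/p)/\log^2 b$ |
| $b\ge e^{d}$ | $1+\log(1/p)/\log b$ |

The last row is the reciprocal-log law (1). The first says that the sequential center-of-gravity method is as fast, up to a constant, as any method with $e^{\sqrt d}$ processors.

Our contributions are the following.

- We prove **matching bounds at every width** for worst-case separation feedback, in the ranges just stated (Theorem 1).
- We determine the **size of weak $\epsilon$-nets for log-concave measures**, in the worst case and up to a constant in the exponent (Theorem 2). This gives a simple batch rule.
- We transfer the bounds to **fixed objectives**. Both hold for deterministic first-order maximization of concave functions. The upper bound holds for unimodal functions using only comparisons, once the width exceeds a polynomial in $d$ and $\log(1/p)$ (Corollaries 1 and 2).

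## 2 Related Work

**Cutting planes and parallel optimization.** At $b=1$, the center-of-gravity method and its optimality are classical (Nemirovski & Yudin, 1983). At $d=1$, the reciprocal-log law goes back to parallel unimodal search (Karp & Miranker, 1968). Nemirovski (1994) and Bubeck et al. (2019) prove depth lower bounds of roughly $d^{1/3}$ and $\sqrt d$ for Lipschitz convex optimization at polynomial width. Chakrabarty et al. (2022) prove a nearly linear one for submodular minimization. Those results concern randomized algorithms and a fixed function. Ours measure accuracy by mass, use worst-case separation, and match at every width. Kerger (2026) and Zhang et al. (2026) determine the total number of exact function values needed for convex optimization, up to logarithms.

**Weak nets.** A weak $\epsilon$-net meets every convex set of measure at least $\epsilon$. For arbitrary measures the known upper bounds are $\epsilon^{-\Theta(d)}$ (Alon et al., 1992; Rubin, 2021). For volume, inscribed ellipsoids give $d^{O(d)}\epsilon^{-1}\log(1/\epsilon)$ (see Har-Peled & Jones, 2021). Matoušek (2002) proved a lower bound of $e^{\Omega(\sqrt d)}$ on the sphere for constant $\epsilon$. We know of no earlier upper bound subexponential in $d$ for general log-concave measures. Our lower bound is a many-round counterpart of Matoušek's.

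**Ideas used here.** Averages of points pierce convex hulls *approximately* in the dimension-free theorems of Adiprasito et al. (2020), whereas we need exact piercing. Naszódi (2019) builds inner polytopes from $\epsilon$-nets for halfspaces, and we use that step. Halfspace depth under log-concavity is studied by Brazitikos et al. (2024). The entropy comparison in Lemma 1 is due to Cover & Zhang (1994). Our adversary uses the Gaussian observations of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Recovering gradient directions from comparisons is a known device (Karabag et al., 2021).

## 3 Problem Formulation: The Frontier under Separation Feedback

The known prior $\pi$ has a log-concave density on $\mathbb R^d$. The unknown target $K$ is convex, with $\pi(K)\ge p$. In each round a policy chooses at most $b$ designs. If one lies in $K$, the search succeeds. Otherwise each design $x$ receives a vector $v$ with

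$$\langle v,z-x\rangle>0\qquad\text{for all }z\in K.\tag{2}$$

Any vector satisfying (2) may be returned. The choice may depend on all designs submitted so far, including the current batch.

**Definition 1 (Frontier).** $N^\star(\pi,p,b)$ is the least $N$ for which some randomized policy succeeds within $N$ rounds with probability at least $2/3$, for every such target and every feedback rule. $N^\star_{\det}(\pi,p,b)\ge N^\star(\pi,p,b)$ is the same quantity for deterministic policies.

Our policies evaluate only in the support of $\pi$, while our lower bounds allow evaluations anywhere. Logarithms are natural, and $c,C$ denote positive absolute constants. We write

$$k=\log(1/p),\qquad \Gamma=\Gamma_d(b)=1+\frac{\log^2b}{d+\log b}.$$

## 4 The Depth–Width Exchange

### 4.1 Two ways to waste a batch

The following heuristic for a standard Gaussian prior explains the form of $\Gamma$.

**Far designs.** A design of norm much larger than $\sqrt{\log b}$ can be cut off by its own halfspace. All $b$ such cuts together remove almost no mass.

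**Near designs.** The remaining designs have projections of order at most $\log b/\sqrt d$ on a random direction. One halfspace removes them all and retains mass $\exp(-O(1+\log^2b/d))$.

A good batch must therefore lie deep inside the plausible set and still be spread out. Averages of a suitable number of prior samples have both properties.

### 4.2 The exchange law

**Theorem 1 (Depth–width frontier).** *Let $\pi$ be log-concave on $\mathbb R^d$, $0<p\le1$ and $b\ge1$.*

*(a) $N^\star_{\det}(\pi,p,b)\le 1+Ck/\Gamma$.*

*(b) If $k\ge Cd\log(2d)$, then $N^\star(\pi,p,b)\ge ck/\Gamma$.*

*(c) If $\pi$ is Gaussian, then $N^\star_{\det}(\pi,p,b)\ge ck/\Gamma$ for every $p$.*

Part (b) needs some restriction on $p$, because $2/p$ independent prior samples succeed in one round with probability above $2/3$.

**Theorem 2 (Weak nets).** *For every log-concave probability density $\mu$ on $\mathbb R^d$ and every $s\ge1$, there is a set of at most*

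$$\exp\!\big(C_1(s+\sqrt{ds})\big)$$

*points that meets every convex set of $\mu$-mass at least $e^{-s}$. Here $C_1\ge1$ is absolute. If $\mu$ is Gaussian and $s\ge C$, every such set has at least $\exp(c(s+\sqrt{ds}))$ points.*

The proofs are in Appendix A.

## 5 From the Law to a Batch Rule

Let $\mathcal R$ be the intersection of all halfspaces (2) received so far. Let $\mu$ be $\pi$ conditioned on $\mathcal R$, and put

$$s=\frac{\log^2 b}{4C_1^2\,(d+\log b)}.$$

One round proceeds as follows.

1. If $s<1$, evaluate the centroid of $\mu$.
2. If $s\ge1$, evaluate the set that Theorem 2 provides for $\mu$ and $s$.
3. Intersect $\mathcal R$ with the returned halfspaces.

The set in step 2 is obtained by sampling. Each design is the average of $2\lceil\sqrt{d/s}\,\rceil$ independent draws from $\mu$, which is of order $1+d/\log b$ draws. Narrow batches average many proposals and stay near the centroid, while very wide batches use midpoints of pairs. The deterministic policy fixes one successful outcome of this sampling for each $\mathcal R$.

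## 6 Consequences for Fixed Objectives

Now let the target be a superlevel set $\{f\ge q\}$ of mass at least $p$. The objective $f$ is fixed, and the threshold $q$ is unknown.

**Corollary 1 (Values and gradients).** *For concave $f$, a deterministic policy that observes values and supergradients reaches the target in $1+Ck/\Gamma$ rounds. If $k\ge Cd\log(2d)$, or if $\pi$ is Gaussian, every such deterministic policy needs at least $ck/\Gamma$ rounds on some concave piecewise-linear $f$.*

Call $f$ *unimodal* if, on the interior of the support of $\pi$, it is continuous, has convex superlevel sets, and has no local maxima other than global ones.

**Corollary 2 (Comparisons).** *Let $f$ be unimodal and $b\ge(2d+k)^C$. A randomized policy that only compares exact values of $f$ reaches the target in $C(1+k/\Gamma)$ rounds with probability at least $2/3$. Conversely, for every $\pi,p,b$, a policy with this success probability on all unimodal objectives needs at least $k/(2\log(12b))$ rounds, even if it sees the values. The two bounds match up to constants when also $b\ge2^d$.*

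Substituting $k=d_{\rm eff}\log(W/\varepsilon)$ recovers the reciprocal-log rate of (1) at these widths. For noiseless unimodal objectives and log-concave priors, that rate needs no alignment between prior mass and covering numbers.

## 7 Conclusion

Under worst-case separation feedback, and in the ranges of Theorem 1, a round of width $b$ is worth $\Theta(\Gamma_d(b))$ units of log prior mass. The reciprocal-log exchange requires exponential width, but a weaker exchange begins at $e^{\sqrt d}$.

The results have three limits. We do not treat noise or optimize constants. The hard objectives of Corollary 1 may have very small value gaps, so they give no lower bound for Lipschitz optimization at inverse-polynomial accuracy. Finally, a randomized policy facing a *fixed* objective may do better when $\log b\ll d$. In that setting our bounds leave a gap between $k/\log b$ and $k/\Gamma$.

## A Formal Theory

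### A.1 Notation and standard facts

A distribution is *isotropic* if it has mean zero and identity covariance. The search problem is invariant under invertible affine maps. We write $h$ for differential entropy. The *halfspace depth* of $y$ under $\nu$ is

$$D_\nu(y)=\inf\{\nu(H):H\text{ a closed halfspace with }y\in\partial H\}.$$

We use the following known facts.

**(F1)** Log-concavity is preserved by linear images, independent sums and conditioning on convex sets. A one-dimensional log-concave density has a log-concave survival function. These follow from Prékopa's theorem.

**(F2)** Under a log-concave density, every closed halfspace containing the centroid has mass at least $1/e$. If the density is isotropic, then its one-dimensional marginal densities are at most $1$, it is at least $2^{-8d}$ on $\{|x|\le1/9\}$, and $\Pr(|X|>r\sqrt d)\le e^{1-r}$ (Lovász & Vempala, 2007, Section 5).

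**(F3)** If $X$ has log-concave density $\rho$, then $h(X)+\log\|\rho\|_\infty\le d$ (Bobkov & Madiman, 2011).

**(F4)** For a class of VC dimension $v$, a sample of size $Cv\epsilon^{-1}\log(2/\epsilon)$ meets every member of probability at least $\epsilon$, with probability at least $1/2$ (Blumer et al., 1989). Halfspaces have VC dimension $d+1$. Polytopes with at most $n$ vertices have VC dimension $O(d^2n\log n)$ (Kupavskii, 2020).

**(F5)** Let $Z$ be a Gaussian with identity covariance, conditioned on a convex set. Then $\operatorname{Var}\phi(Z)\le\mathbb E|\nabla\phi(Z)|^2$ (Brascamp & Lieb, 1976). In particular $\operatorname{Cov}Z\preceq I$. Applying this to exponential tilts gives $\mathbb Ee^{\langle u,Z-\mathbb EZ\rangle}\le e^{|u|^2/2}$.

### A.2 Proof of the upper bounds

**Lemma 1 (Averages are deep).** *Let $\nu$ be a log-concave density on $\mathbb R^d$, and let $Y$ be the average of $2L$ independent draws from $\nu$. Then*

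$$\mathbb E\log\frac1{D_\nu(Y)}\le\log4+\frac{6d}{L}.$$

*Proof.* Let $\rho$ be the density of an average of $L$ draws, which is log-concave by (F1). Write $Y=(Y_1+Y_2)/2$ with $Y_1,Y_2$ independent of density $\rho$. We first bound the depth of $Y$ under $\rho$ and then pass to $\nu$.

The density of $Y$ is

$$\rho_2(y)=2^d\int\rho(y+u)\rho(y-u)\,du.$$

Let $H$ be a halfspace with $y\in\partial H$. The integrand is even in $u$, so the integral is twice its part over $\{u:y+u\in H\}$. That part is at most $\|\rho\|_\infty\,\rho(H)$. Hence

$$\rho_2(y)\le2^{d+1}\|\rho\|_\infty D_\rho(y).$$

Gibbs' inequality and convexity of $-\log\rho$ give

$$h(Y)\le\mathbb E[-\log\rho(Y)]\le h(Y_1).$$

Together with (F3), this yields

$$\mathbb E\log\frac1{D_\rho(Y)}\le(d+1)\log2+\log\|\rho\|_\infty+h(Y)\le3d.\tag{3}$$

Now fix a unit vector $u$. Let $\xi_1,\dots,\xi_L$ be the projections on $u$ of independent draws from $\nu$, with average $\bar\xi$. The function $\psi(t)=-\log\Pr(\xi_1\ge t)$ is convex and nondecreasing, and each $\psi(\xi_i)$ is a standard exponential variable. By Jensen's inequality, $\bar\xi\ge t$ implies $\sum_i\psi(\xi_i)\ge L\psi(t)$. Since $\mathbb Ee^{\psi(\xi_i)/2}=2$,

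$$\Pr(\bar\xi\ge t)\le2^L\Pr(\xi_1\ge t)^{L/2}.$$

Take $t=\langle u,y\rangle$ and then the infimum over $u$. This gives $D_\rho(y)\le2^LD_\nu(y)^{L/2}$, that is,

$$\log\frac1{D_\nu(y)}\le\log4+\frac2L\log\frac1{D_\rho(y)}.$$

Combining this with (3) proves the lemma. □

**Proof of the upper bound in Theorem 2.** Put $L=\lceil\sqrt{d/s}\,\rceil$ and $\tau=e^{-12d/L}/16$. Let $P$ be the law of the average of $2L$ independent draws from $\mu$. We show that every heavy convex set contains a polytope with few vertices and large $P$-mass.

Let $K$ be convex with $\mu(K)\ge e^{-s}$, and let $\nu$ be $\mu$ conditioned on $K$. By (F4), some $n=\lceil Cd\tau^{-1}\log(2/\tau)\rceil$ points of $K$ meet every closed halfspace of $\nu$-mass at least $\tau$. Let $T\subseteq K$ be their convex hull.

Every $y$ with $D_\nu(y)\ge\tau$ lies in $T$. Otherwise a closed halfspace with $y$ on its boundary would miss $T$, although its mass is at least $\tau$. By Lemma 1 and Markov's inequality, the average of $2L$ draws from $\nu$ therefore lies in $T$ with probability at least $1/2$.

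All $2L$ draws from $\mu$ land in $K$ with probability at least $e^{-2sL}$. Conditionally on this, they are independent draws from $\nu$. Thus

$$P(T)\ge\tfrac12e^{-2sL}.$$

Neither $P$ nor $n$ depends on $K$. Apply (F4) to $P$ and the class of polytopes with at most $n$ vertices, with $\epsilon=\frac12e^{-2sL}$. With probability at least $1/2$, a single sample from $P$ meets every such $T$, and hence every $K$. The logarithm of its size is

$$O\big(1+\log d+d/L+sL\big)=O\big(s+\sqrt{ds}\big).\qquad\square$$

**Proof of Theorem 1(a).** Use the rule of Section 5. Its choice of $s$ satisfies $C_1(s+\sqrt{ds})\le\log b$, so the batch has at most $b$ designs.

After a round without success, the new plausible set is convex and contains no design of the batch. If $s\ge1$, its $\mu$-mass is below $e^{-s}$, and $s\ge c\Gamma$. If $s<1$, its $\mu$-mass is at most $1-1/e$ by (F2), and $\Gamma\le C$. In both cases $\pi(\mathcal R)$ is multiplied by at most $e^{-c\Gamma}$. Since $K\subseteq\mathcal R$ throughout, there are at most $k/(c\Gamma)$ unsuccessful rounds. □

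### A.3 Hard family for wide batches

**Proposition 1.** *For all $\pi,p,b$, we have $N^\star(\pi,p,b)\ge k/(2\log(12b))$. The same bound holds for exact values of a fixed unimodal objective.*

*Proof.* Let $F$ be the distribution function of the first coordinate under $\pi$. Put $n=\lfloor k/\log(12b)\rfloor$. The claim is trivial if $n=0$.

Start with $I_0=[0,1]$. Split $I_j$ into $10b+2$ equal closed intervals, and choose $I_{j+1}$ uniformly among the $10b$ inner ones. The slab $K=\{x:F(x_1)\in I_n\}$ has mass at least $p$.

For separation feedback, return $\pm e_1$, pointing toward $K$. For value feedback, use $f(x)=\varphi(F(x_1))$. Here $\varphi$ equals $j$ at the endpoints of $I_j$, equals $n$ on $I_n$, and is linear in between. This $f$ is unimodal. In both cases, the feedback at a design with $F(x_1)\notin I_j$ is determined by $I_1,\dots,I_j$.

Reveal the intervals one at a time. Answer the pending batch as soon as a newly revealed interval contains none of its values $F(x_1)$, and then let the policy submit its next batch. Each revelation answers a batch with conditional probability at least $1-2b/(10b)=0.8$.

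By Markov's inequality, at least $n/2$ batches are answered with probability at least $0.6$. All answered batches miss $K$. Thus $N^\star>n/2$, and so $N^\star\ge(n+1)/2\ge k/(2\log(12b))$. □

If $\log b\ge d/500$ or $d<500^2$, then $\Gamma\ge c\log(12b)$. Proposition 1 proves Theorem 1(b) and (c) in these cases.

### A.4 Hard family for narrow batches

Assume now that $d\ge500^2$ and $\log b<d/500$. Set

$$\beta=\max\{\log b,\sqrt d\},\qquad\eta=200\beta/d.$$

Then $\eta\le0.4$ and $200^2\le\eta^2d\le C\Gamma$.

**The feedback rule.** Fix $t_0>0$ and an integer $n\ge1$, and put $t_i=t_0(1+\eta^2)^i$. Draw a hidden point $z\sim N(0,I/t_0)$. Let $B$ be the open ball of radius $t_n^{-1/2}$ around $z$.

The rule performs steps $i=0,\dots,n-1$, each of which tries to answer the pending batch. The history $\mathcal H_i$ consists of the policy's random seed and everything recorded before step $i$. It determines the pending batch. If the policy has stopped, we treat its batches as empty. We maintain the following invariant:

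> Given $\mathcal H_i$, the law of $z$ is a Gaussian with covariance $I/t_i$, conditioned on a convex set.

At step $i$, use the coordinates $w\mapsto\sqrt{t_i}\,(w-\mathbb E[z\mid\mathcal H_i])$, and let $Z$ be the image of $z$. In these coordinates, call a pending design $x$ *near* if $|x|\le5\sqrt\beta$, and *far* otherwise. Draw

$$y=\eta Z+g$$

with an independent $g\sim N(0,I)$. Run the following tests in order.

- **(T1)** $|y|\le10\sqrt d$, and $\langle y,x\rangle\le\eta d/8$ for all near $x$.
- **(T2)** $\langle y,Z\rangle\ge\eta d/4$.
- **(T3)** $\langle x,Z\rangle\le|x|^2/2$, as a separate test for each far $x$.

Record $y$ and the identity $J$ of the first failed test, or that none failed. If a test failed, the batch stays pending. Otherwise answer each near design with $y$ and each far design $x$ with $-x$. After step $n-1$, any valid feedback is used.

*The invariant is preserved.* The likelihood of $y$ adds $\eta^2t_i$ to the precision of $z$. Given $y$, each possible value of $J$ confines $z$ to an intersection of halfspaces.

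*The answers satisfy (2) for the target $B$.* In the current coordinates, every $Z'\in B$ has $|Z'-Z|<1$. For near $x$,

$$\langle y,Z'-x\rangle\ge\eta d/8-10\sqrt d=25\beta-10\sqrt d>0.$$

For far $x$,

$$\langle-x,Z'-x\rangle\ge|x|^2/2-|x|>0.$$

In particular, every answered batch misses $B$.

**Lemma 2.** *For every policy, $I(z;\mathcal H_n)\le n\eta^2d$. With probability at least $0.55$, more than $n/3$ batches are answered during the $n$ steps.*

*Proof.* Condition on $\mathcal H_i$, and put $V_i=\mathbb E[|Z|^2\mid\mathcal H_i]$. The vector $Z$ is centered and satisfies (F5), so $V_i\le d$.

*Failure probabilities.* Some test (T3) fails with probability at most $be^{-25\beta/8}\le e^{-2\beta}$.

Since $\mathbb E|y|^2\le2d$, the norm condition in (T1) fails with probability at most $0.02$. For near $x$, the variable $\langle y,x\rangle$ is subgaussian with variance proxy at most $50\beta$. It exceeds $\eta d/8=25\beta$ with probability at most $e^{-6\beta}$. So (T1) fails with probability at most $0.02+e^{-5\beta}$.

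Suppose that $V_i\ge d/2$, and call such a step *spread*. We have $\langle y,Z\rangle=\eta|Z|^2+\langle g,Z\rangle$, and (F5) gives $\operatorname{Var}|Z|^2\le4d$. By Chebyshev's inequality,

$$\Pr\big(|Z|^2<3d/8\big)\le\frac{256}{d},\qquad\Pr\big(\langle g,Z\rangle<-\eta d/8\big)\le\frac{64}{\eta^2d}.$$

Outside these two events (T2) holds. Adding the bounds, a spread step answers its batch with probability at least $0.9$.

*Information revealed.* The Gaussian observation $y$ carries at most $\eta^2V_i/2$ nats about $z$. The variable $J$ has four types: no failure, (T1), (T2) and (T3). The last type has at most $b$ values and probability at most $e^{-2\beta}$. So $J$ has entropy at most $\log4+\beta e^{-2\beta}\le2$.

Let $\alpha$ be the expected fraction of spread steps. The chain rule gives

$$I(z;\mathcal H_n)\le n\Big(\frac{1+\alpha}{4}\,\eta^2d+2\Big)\le n\eta^2d.\tag{4}$$

*Most steps are spread.* By the invariant and (F5), the final posterior covariance is at most $I/t_n$. Gaussians maximize entropy for a given covariance, so

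$$I(z;\mathcal H_n)\ge\frac d2\log\frac{t_n}{t_0}=\frac{nd}2\log(1+\eta^2)\ge0.45\,n\eta^2d.$$

Comparing with (4) gives $\alpha\ge0.8-8/200^2>0.79$.

The expected number of steps that answer no batch is therefore at most $(1-0.9\alpha)n\le0.3n$. By Markov's inequality, this number reaches $2n/3$ with probability at most $0.45$. □

**Proof of Theorem 1(b).** Make $\pi$ isotropic. Take $t_0=10^4d$, $n=\lfloor k/(\eta^2d)\rfloor$ and $K=B$. The claim is trivial if $n=0$.

With probability at least $0.99$ we have $|z|\le0.1$, and then $B\subseteq\{|x|\le1/9\}$. A ball of radius $r$ has volume at least $(r/\sqrt d)^d$. On this event, (F2) gives

$$\log\frac1{\pi(B)}\le8d\log2+\frac d2\log(d\,t_0)+\frac{n\eta^2d}{2}\le k,$$

where the last inequality uses $k\ge Cd\log(2d)$.

A policy meeting Definition 1 in $N$ rounds thus succeeds against this random target and rule with probability at least $0.99\cdot\frac23=0.66$. If $N\le n/3$, Lemma 2 bounds its success probability by $0.45$. Hence

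$$N^\star\ge\frac{n+1}{3}\ge\frac{k}{3\eta^2d}\ge\frac{ck}{\Gamma}.\qquad\square$$

**Proof of Theorem 1(c).** Take $\pi=N(0,I)$ and $t_0=1$, so that $z\sim\pi$. Let $n=\lfloor k/(10\eta^2d)\rfloor$. Again the claim is trivial if $n=0$.

Let $\mathcal R$ be the intersection of the open halfspaces returned during the $n$ steps. It is determined by $\mathcal H_n$ and contains $z$. A distribution supported on $\mathcal R$ has relative entropy at least $\log(1/\pi(\mathcal R))$ with respect to $\pi$. Therefore

$$\mathbb E\log\frac1{\pi(\mathcal R)}\le I(z;\mathcal H_n)\le\frac{k}{10},$$

and $\pi(\mathcal R)\ge p$ with probability at least $0.9$.

By Lemma 2, some outcome has both $\pi(\mathcal R)\ge p$ and more than $n/3$ answered batches. Take $K=\mathcal R$ with the answers of that outcome. A deterministic policy repeats the same run and misses $K$ in all these rounds. Hence $N^\star_{\det}\ge(n+1)/3\ge ck/\Gamma$. □

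**Proof of the lower bound in Theorem 2.** Suppose $b$ points meet every convex set of Gaussian mass at least $e^{-s}$. Then $N^\star_{\det}=1$ at $p=e^{-s}$, and Theorem 1(c) gives $\Gamma\ge cs$. For $s\ge2/c$ it follows that

$$\frac{\log^2b}{d+\log b}\ge \frac{cs}{2}.$$

Thus $\log b\ge\max\{cs/2,\sqrt{cds/2}\}$. □

### A.5 Proof of Corollary 1

At a design outside the target, every supergradient satisfies (2). So the upper bound follows from Theorem 1(a).

For the lower bound we may assume $k\ge2$. Given a deterministic first-order policy, we build a separation policy that simulates an objective for it.

Start with $f\equiv0$ and process the designs one at a time. Suppose the $j$-th design $x$ receives the vector $v$. If $f(x)<0$, leave $f$ unchanged. Otherwise replace $f$ by

$$\min\big\{f,\ \lambda(\langle v,\cdot-x\rangle-\epsilon)\big\}.$$

Choose $\epsilon>0$ so that the slab $\{0<\langle v,\cdot-x\rangle<\epsilon\}$ has mass at most $p2^{-j}$. Then choose $\lambda>0$ so small that the new affine piece strictly exceeds $f$ at all earlier designs. This is possible because $f$ is negative there, and it leaves $f$ unchanged near those designs. Report the value and a supergradient of the current $f$ at $x$.

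Apply Theorem 1(b) or (c) with mass $2p$. It gives a run of $N^\star_{\det}(\pi,2p,b)-1$ unsuccessful rounds that is consistent with a target of mass at least $2p$.

The final $f$ of this run is concave, piecewise linear and consistent with all reports. It is negative at every evaluated design. The set $\{f\ge0\}$ contains the target minus the slabs, so it has mass at least $p$. On this fixed $f$, the policy needs at least $N^\star_{\det}(\pi,2p,b)\ge ck/\Gamma$ rounds. □

### A.6 Proof of Corollary 2

The lower bound is Proposition 1. For the upper bound we recover approximate separating directions within a single round.

**Normals exist.** Let $x'\notin K$. The set $U=\{f>f(x')\}$ is open, convex and nonempty, and it omits $x'$. Every point with value $f(x')$ lies in the closure of $U$, since it is not a local maximum. So there is a unit vector $v$ such that

$$f(w)\ge f(x')\quad\Longrightarrow\quad\langle v,w-x'\rangle\ge0.\tag{5}$$

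**Comparisons give signs.** For a direction $u$ and a step $\delta>0$, report $+$ if $f(x'+\delta u)\ge f(x')$, and $-$ otherwise. By (5), the report agrees weakly with the sign of $\langle v,u\rangle$, unless both values $f(x'\pm\delta u)$ are below $f(x')$.

Superlevel sets are convex, so on each line parallel to $u$ these exceptional points lie in an interval of length at most $\delta|u|$. Draw $x'$ uniformly from a small ball around the intended design $x$. As $\delta\to0$, the probability that $x'$ is exceptional tends to zero, uniformly in $f$. We choose the steps so small that all reports in the search are correct with probability at least $2/3$.

**Signs give the normal.** Test all directions $e_j$ and $e_i-a e_j$ in parallel, for $i\ne j$ and $a\in M^{-1}\mathbb Z\cap[-2,2]$. Let $\hat v$ be any unit vector weakly consistent with the reports.

Take $j$ with $|v_j|$ maximal, and bracket each ratio $v_i/v_j$ strictly between the nearest grid points. Consistency forces $\hat v_jv_j>0$ and

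$$|\hat v_i/\hat v_j-v_i/v_j|\le2/M\qquad\text{for all }i.$$

Hence $|\hat v-v|\le4\sqrt d/M$. Accuracy $\zeta$ therefore costs $O(d^{5/2}/\zeta)$ evaluations, all in one round.

**One round.** Let $\mu$ be $\pi$ conditioned on the current plausible set, in coordinates that make it isotropic. Intersect that set with the ball of radius $R=C\sqrt d\,(k+1)$. By (F2), these truncations discard prior mass at most $p/2$ in total over $O(k+1)$ rounds.

Form the batch of Section 5 for the truncated set, at width $b_0=\lfloor b^{1/6}\rfloor$. A convex subset of the truncated set that avoids this batch has $\mu$-mass at most $\lambda$, where $\lambda$ is $e^{-s}$ or $1-1/e$. In both cases $\lambda\ge1/(2b_0)$.

Put $\zeta=\lambda/(30b_0R)$. For each design $x$ of the batch, draw $x'$ within distance $\zeta R$ of $x$ and compute $\hat v$ to accuracy $\zeta$. If some $x'$ lies in $K$, the search has succeeded. Otherwise impose the cuts

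$$\langle\hat v,w-x\rangle\ge-3\zeta R.$$

By (5), they retain every target point in the ball.

The new plausible set is covered by a convex set that avoids the batch, together with at most $b_0$ slabs of width $3\zeta R$. By (F2), its $\mu$-mass is at most

$$\lambda+3b_0\zeta R=1.1\lambda\le e^{-c\Gamma_d(b)}.$$

Until the search succeeds, the plausible set retains prior mass at least $p/2$. So $C(1+k/\Gamma)$ rounds suffice. Each round uses $O(b_0^3d^3(k+1))$ evaluations, which is at most $b$ when $b\ge(2d+k)^C$. □
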